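\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\T}{\mathrm{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ho}{\mathcal{H}}
\newcommand{\Ht}{\tilde{\mathcal{H}}}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{A Short Proof of the Convergence of a\\ Non-linear Ensemble Kalman Smoother}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The members of an ensemble Kalman smoother (EnKS) interact through their sample
covariance, and convergence proofs usually control the resulting dependence one
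time step after another. We avoid this by an algebraic identity: each member is
its own vector of random inputs multiplied by a common matrix, which depends on
the inputs only through their sample covariance. The law of large numbers for
the independent inputs then gives a short proof of the theorem of Bergou,
Gratton, and Mandel that the EnKS converges to the Kalman smoother, and that
Levenberg-Marquardt iterations solved by the EnKS converge to the exact
iterations, in every $L^p$, $1\le p<\infty$. The finite difference limit of
EnKS-4DVAR follows by continuity, and it also holds in every $L^p$.
\end{abstract}

\section{Introduction}

Data assimilation estimates the state of a dynamical system from an imperfect
model and noisy observations. For linear systems with Gaussian errors, the
Kalman filter and smoother (KF/KS) solve this problem exactly. Their ensemble
versions (EnKF/EnKS) \cite{Burgers,Evensen} work with the sample covariance of
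$N$ simulated states. For nonlinear systems, weak-constraint four-dimensional
variational assimilation (4DVAR) leads to a least squares problem. The
EnKS-4DVAR method \cite{MBG} treats it by Levenberg-Marquardt (LM) iterations,
with one EnKS run for each linearized problem and with finite differences in
place of derivatives.

Our aim is a short proof of the convergence theorem for this method, which is
due to Bergou, Gratton, and Mandel \cite{BGM}. Their main result says that, with
exact derivatives, each iterate tends to the exact LM iterate in every $L^p$ as
the ensembles grow \cite[Theorem 6.9 and Lemma 6.7]{BGM}. Its linear counterpart
is the convergence of the EnKS to the KS \cite[Theorem 5.4]{BGM}. They also show
that the effect of the finite differences vanishes in probability with the step
size \cite[Theorem 6.12 and Corollary 6.13]{BGM}.

The difficulty is that the ensemble members are dependent. Mandel, Cobb, and
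Beezley \cite{MCB} and Le Gland, Monbet, and Tran \cite{LMT} compare the EnKF
with an ensemble of independent members and carry the error through the time
steps. Recent quantitative results for nonlinear filters also rest on such a
coupling \cite{CMSV,JBHM}, while \cite{DNR} obtains time-uniform bounds for
linear filters from a stochastic Riccati equation. The proof in \cite{BGM}
follows \cite{MCB}. It consists of three double inductions over iterations and
time steps, for moment bounds, exchangeability, and convergence, and it uses a
law of large numbers for exchangeable ensembles.

A simpler plan is known for square root filters, which use no random
perturbations. There, the sample mean and covariance obey a closed deterministic
recursion, so Kwiatkowski and Mandel \cite{KM} need only the continuity of that
recursion and the law of large numbers for the initial ensemble. With
perturbations, the recursion is not closed, because sample covariances between
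the ensemble and the perturbations appear. For a single update, these terms are
written out in \cite{FB} and in \cite[Section 2.1.1]{AS}, where consistency is
deduced by continuity. Second-order exact sampling \cite{Pham} is designed to
remove them.

We make the plan of \cite{KM} work for the perturbed smoother by collecting the
initial state of member $n$ and all its perturbations, past and future, in one
vector $\xi^n$. Then, at every time step,
\[
\text{member } n = A(\theta,S^N)\,\xi^n ,
\]
where $\theta$ lists the coefficients of the linear system, $S^N$ is the sample
covariance of the i.i.d.\ vectors $\xi^1,\ldots,\xi^N$, and $A$ is a continuous
function of polynomial growth that does not depend on $N$. Replacing $S^N$ by
its limit gives an exact sample from the smoothing distribution. The identity
holds for each realization, so $\theta$ may be random, as it is in the LM
iterations. Exchangeability, a law of large numbers for dependent variables, and
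recursive moment estimates are no longer needed. We are not aware of an earlier
convergence proof based on this identity. We recover all the convergence
statements of \cite{BGM} under the same assumptions, and obtain the finite
difference limit in $L^p$ and without second derivatives.

Section \ref{sec:prelim} contains the one limit lemma that we need, and Section
\ref{sec:problem} states the problem. Section \ref{sec:smoothing} proves the
identity and the convergence of the EnKS. Section \ref{sec:4dvar} deduces the
convergence of the nonlinear methods.

\section{Preliminaries}
\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm of a vector and the spectral norm of a
matrix; the norm of a finite list of these is the sum of the norms. Blocks
stacked vertically are written $[a;b]$. Let $\|Z\|_p=(E|Z|^p)^{1/p}$. We say
that $Z_\ell\to Z$ \emph{in all $L^p$} if these random elements have finite
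moments of all orders and $\|Z_\ell-Z\|_p\to0$ for every $1\le p<\infty$. Limits
in a real parameter or in several ensemble sizes are checked along sequences.

The sample mean and the sample covariance of vectors $\xi^1,\ldots,\xi^N$,
$N\ge2$, are
\[
\bar\xi^N=\frac1N\sum_{n=1}^N\xi^n,\qquad
S^N=\frac1{N-1}\sum_{n=1}^N(\xi^n-\bar\xi^N)(\xi^n-\bar\xi^N)^\T .
\]
For any matrix $A$, even one computed from these vectors,
\begin{equation}\label{eq:linear}
A\xi^1,\ldots,A\xi^N\text{ have sample mean }A\bar\xi^N
\text{ and sample covariance }AS^NA^\T .
\end{equation}

\begin{definition}[Tame map]
A vector- or matrix-valued map $f$ on a subset of a finite-dimensional space is
\emph{tame} if it is continuous and $|f(x)|\le\kappa(1+|x|)^s$ for some
constants $\kappa,s\ge1$.
\end{definition}

Sums, products, transposes, lists, and compositions of tame maps are tame. If
$R$ is a fixed positive definite matrix, then
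\begin{equation}\label{eq:inverse}
C\mapsto(C+R)^{-1}\text{ is tame on the symmetric positive semidefinite matrices,}
\end{equation}
since it is continuous there and bounded by $|R^{-1}|$.

We use two textbook limit theorems. Averages of integrable i.i.d.\ random
vectors converge to their mean almost surely, hence in probability (the law of
large numbers), and continuous maps preserve convergence in probability
\cite[Theorem 2.3]{vdV}. The following consequence is standard.

\begin{lemma}\label{lem:limit}
\textup{(i)} If $f$ is tame, $Z_\ell$ and $Z$ take values in its domain, and
$Z_\ell\to Z$ in all $L^p$, then $f(Z_\ell)\to f(Z)$ in all $L^p$.

\textup{(ii)} If $\xi^1,\xi^2,\ldots$ are independent copies of a vector $\xi$
with finite moments of all orders, then $\bar\xi^N\to E(\xi)$ and
$S^N\to\Cov(\xi)$ in all $L^p$.
\end{lemma}

\begin{proof}
A sequence $D_\ell\ge0$ that tends to zero in probability and is bounded in each
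$L^p$ tends to zero in all $L^p$, because, by the Cauchy-Schwarz inequality,
\[
E(D_\ell^p)\le\varepsilon^p+\|D_\ell\|_{2p}^p\,
\mathbb{P}(D_\ell>\varepsilon)^{1/2}\quad\text{for every }\varepsilon>0 .
\]
For (i), take $D_\ell=|f(Z_\ell)-f(Z)|$, and use the continuity of $f$ and the
bound $\|f(Z_\ell)\|_p\le\kappa(1+\|Z_\ell\|_{ps})^s$, which also holds for $Z$.
For the mean in (ii), take $D_N=|\bar\xi^N-E(\xi)|$, and use the law of large
numbers and $\|D_N\|_p\le2\|\xi\|_p$. The same argument applies to the average
$G^N$ of the matrices $\xi^n(\xi^n)^\T$. Hence
$S^N=\frac N{N-1}\bigl(G^N-\bar\xi^N(\bar\xi^N)^\T\bigr)\to\Cov(\xi)$ by (i).
\end{proof}

\section{The nonlinear data assimilation problem}
\label{sec:problem}

The states $X_i\in\mathbf{R}^m$ and the observations $Y_i$ satisfy
\begin{equation}\label{eq:system}
X_i=\M_i(X_{i-1})+\mu_i+V_i,\qquad Y_i=\Ho_i(X_i)+W_i,\qquad i=1,\ldots,k,
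\end{equation}
where $X_0\sim\mathcal N(x_{\mathrm b},B)$, $V_i\sim\mathcal N(0,Q_i)$, and
$W_i\sim\mathcal N(0,R_i)$ are independent, with positive definite covariances.
The maps $\M_i$ and $\Ho_i$ are continuously differentiable. The vectors $\mu_i$
and the observed values $y_i$ of $Y_i$ are fixed. The \emph{smoothing
distribution} at time $i$ is the distribution of the composite state
$X_{0:i}=[X_0;\ldots;X_i]$ given the first $i$ observations.

\section{Kalman smoothing}
\label{sec:smoothing}

\subsection{Kalman smoother (KS)}

In this section the system is linear. Padding its matrices with zero blocks, we
write it as
\begin{equation}\label{eq:linsystem}
X_i=M_iX_{0:i-1}+b_i+V_i,\qquad Y_i=H_iX_{0:i}+W_i,
\end{equation}
and we denote the observed values by $d_i$. The list
$\theta=(M_i,b_i,H_i,d_i)_{i=1}^k$ is called the \emph{coefficients}; it will
vary, while $x_{\mathrm b}$, $B$, $Q_i$, and $R_i$ stay fixed. The smoothing
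distributions are Gaussian, and the KS computes their means and covariances. By
Bayes' formula, the smoothing density at time $k$ is proportional to
$e^{-J_\theta/2}$, where
\begin{equation}\label{eq:J}
J_\theta(x_{0:k})=|x_0-x_{\mathrm b}|_{B^{-1}}^2
+\sum_{i=1}^k|x_i-M_ix_{0:i-1}-b_i|_{Q_i^{-1}}^2
+\sum_{i=1}^k|d_i-H_ix_{0:i}|_{R_i^{-1}}^2
\end{equation}
and $|v|_C^2=v^\T Cv$. A Gaussian density is largest exactly at its mean, so the
smoothing mean at time $k$ is the unique minimizer of $J_\theta$.

\subsection{Ensemble Kalman smoother (EnKS)}

Let $\xi=[1;X_0;V_1;W_1;\ldots;V_k;W_k]$ and $\Sigma=\Cov(\xi)$. The leading $1$
lets us write affine maps as matrices. The \emph{inputs} of the EnKS are
independent copies of $\xi$, one for each member,
\[
\xi^n=[1;X_0^n;V_1^n;W_1^n;\ldots;V_k^n;W_k^n],\qquad n=1,\ldots,N,
\]
and $\bar\xi^N$, $S^N$ are their sample mean and sample covariance. The Kalman
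gain for a covariance $P$ is $K_i(P)=PH_i^\T(H_iPH_i^\T+R_i)^{-1}$.

\begin{algorithm}[EnKS]\label{alg:enks}
Set $X^n_{0:0|0}=X_0^n$. For $i=1,\ldots,k$, compute for all $n$
\begin{align}
X^n_{0:i|i-1}&=\bigl[X^n_{0:i-1|i-1};\;M_iX^n_{0:i-1|i-1}+b_i+V_i^n\bigr],
\label{eq:forecast}\\
X^n_{0:i|i}&=X^n_{0:i|i-1}
+K_i\bigl(P^N_{0:i|i-1}\bigr)\bigl(d_i-W_i^n-H_iX^n_{0:i|i-1}\bigr).
\label{eq:analysis}
\end{align}
Here $\bar X^N_{0:i|\ell}$ and $P^N_{0:i|\ell}$ denote the sample mean and the
sample covariance of $X^1_{0:i|\ell},\ldots,X^N_{0:i|\ell}$, and $X^n_{i|\ell}$
denotes the last block of $X^n_{0:i|\ell}$.
\end{algorithm}

\subsection{Convergence of the EnKS}

For deterministic $\theta$, the \emph{reference ensemble} $U^n_{0:i|\ell}$
\cite{MCB,LMT,BGM} is defined by the same recursion with the same inputs, but
with the exact covariance $\Cov(U^1_{0:i|i-1})$ in the gain. Its distribution is
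well known \cite{Burgers}. For completeness, we include the usual Gaussian
conditioning argument, often called Matheron's rule.

\begin{lemma}\label{lem:reference}
The vectors $U^n_{0:i|i}$, $n=1,\ldots,N$, are i.i.d.\ with the smoothing
distribution at time $i$. In particular, $E(U^1_{0:k|k})$ is the minimizer of
$J_\theta$.
\end{lemma}

\begin{proof}
The gains are deterministic, so $U^n_{0:i|i}$ is a fixed affine function of
$X_0^n,V_1^n,W_1^n,\ldots,V_i^n,W_i^n$. Thus the members are i.i.d., Gaussian,
and independent of the later perturbations. Their distribution is correct at
time $0$. If it is correct at time $i-1$, then the Gaussian pair
$U=U^n_{0:i|i-1}$, $Y=H_iU+W_i^n$ is distributed as $(X_{0:i},Y_i)$ given the
first $i-1$ observations. The gain is $K=\Cov(U,Y)\Cov(Y)^{-1}$, so $U-KY$ is
uncorrelated with $Y$, and therefore independent of $Y$. Hence the distribution
of $U=(U-KY)+KY$ given $Y=d_i$ is that of $(U-KY)+Kd_i=U^n_{0:i|i}$.
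\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:identity}
There are tame matrix-valued maps $A_0,\ldots,A_k$, defined for all coefficients
$\theta$ and all symmetric positive semidefinite $S$, and not depending on $N$
or $n$, such that
\begin{equation}\label{eq:identity}
X^n_{0:i|i}=A_i(\theta,S^N)\,\xi^n,\qquad
U^n_{0:i|i}=A_i(\theta,\Sigma)\,\xi^n
\end{equation}
for every $\theta$ and every realization of the inputs.
\end{lemma}

\begin{proof}
Let $e$, $L_0$, $L_i^V$, $L_i^W$ be the constant matrices that select the blocks
$1$, $X_0$, $V_i$, $W_i$ of $\xi$. Define $A_0=L_0$ and
\begin{align*}
F_i&=\bigl[A_{i-1};\;M_iA_{i-1}+b_ie+L_i^V\bigr],\\
A_i&=F_i+K_i\bigl(F_iSF_i^\T\bigr)\bigl(d_ie-L_i^W-H_iF_i\bigr).
\end{align*}
These formulas involve only stacking, sums, products, transposes, and the
inverse \eqref{eq:inverse} with the positive semidefinite matrix
$C=H_iF_iSF_i^\T H_i^\T$. So each $A_i$ is a tame function of $(\theta,S)$.

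Take $S=S^N$. We have $X^n_{0:0|0}=A_0\xi^n$. If
$X^n_{0:i-1|i-1}=A_{i-1}\xi^n$ for all $n$, then \eqref{eq:forecast} reads
$X^n_{0:i|i-1}=F_i\xi^n$. By \eqref{eq:linear},
$P^N_{0:i|i-1}=F_iS^NF_i^\T$, so \eqref{eq:analysis} reads
$X^n_{0:i|i}=A_i\xi^n$. The same induction with $S=\Sigma$ gives the second
identity, because then $F_i$ is deterministic and
$\Cov(F_i\xi^1)=F_i\Sigma F_i^\T$.
\end{proof}

\begin{theorem}\label{thm:enks}
Consider a sequence of runs of Algorithm \ref{alg:enks} with sizes $N\to\infty$
and with coefficients $\hat\theta$, possibly random, that converge in all $L^p$
to a deterministic $\theta$. Let $U^n_{0:i|i}$ be the reference ensemble for
$\theta$. Then, for $i=0,\ldots,k$ and all $1\le p<\infty$,
\[
\max_{n\le N}\bigl\|X^n_{0:i|i}-U^n_{0:i|i}\bigr\|_p\to0,
\]
and $\bar X^N_{0:i|i}\to E(U^1_{0:i|i})$ and
$P^N_{0:i|i}\to\Cov(U^1_{0:i|i})$ in all $L^p$.
\end{theorem}

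\begin{proof}
Put $\hat A=A_i(\hat\theta,S^N)$ and $A=A_i(\theta,\Sigma)$. By Lemma
\ref{lem:limit}, $\bar\xi^N\to E(\xi)$, $S^N\to\Sigma$, and hence $\hat A\to A$,
in all $L^p$. By \eqref{eq:identity}, applied to each realization of
$\hat\theta$ and the inputs, and by the Cauchy-Schwarz inequality,
\[
\bigl\|X^n_{0:i|i}-U^n_{0:i|i}\bigr\|_p=\|(\hat A-A)\xi^n\|_p
\le\|\hat A-A\|_{2p}\,\|\xi\|_{2p}\to0 .
\]
By \eqref{eq:linear} and Lemma \ref{lem:limit}(i),
\[
\bar X^N_{0:i|i}=\hat A\bar\xi^N\to AE(\xi)=E(U^1_{0:i|i}),\qquad
P^N_{0:i|i}=\hat AS^N\hat A^\T\to A\Sigma A^\T=\Cov(U^1_{0:i|i}).\qedhere
\]
\end{proof}

The case $\hat\theta=\theta$ is the convergence of the EnKS to the KS
\cite[Theorem 5.4]{BGM}, and its last block is the convergence of the EnKF to
the KF. That theorem also states that the pairs $(X^n_{0:i|i},U^n_{0:i|i})$ are
exchangeable. We have not used this, but it can be read from
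\eqref{eq:identity}: permuting the i.i.d.\ inputs leaves $S^N$ unchanged and
permutes the pairs.

\section{Variational data assimilation and 4DVAR}
\label{sec:4dvar}

\subsection{4DVAR and the Levenberg-Marquardt method}

Weak-constraint 4DVAR seeks a mode of the smoothing density of
\eqref{eq:system}, that is, a minimizer of
\[
|x_0-x_{\mathrm b}|_{B^{-1}}^2
+\sum_{i=1}^k|x_i-\M_i(x_{i-1})-\mu_i|_{Q_i^{-1}}^2
+\sum_{i=1}^k|y_i-\Ho_i(x_i)|_{R_i^{-1}}^2 .
\]

\begin{algorithm}[LM method]\label{alg:lm}
Fix a composite state $x^0$ and $\gamma\ge0$. For $j=1,2,\ldots$, put
$z=x^{j-1}$ and let $x^j$ minimize
\begin{equation}\label{eq:lm}
\begin{split}
|x_0-x_{\mathrm b}|_{B^{-1}}^2
&+\sum_{i=1}^k\bigl|x_i-\M_i(z_{i-1})-\M_i'(z_{i-1})(x_{i-1}-z_{i-1})
-\mu_i\bigr|_{Q_i^{-1}}^2\\
&+\sum_{i=1}^k\bigl|y_i-\Ho_i(z_i)-\Ho_i'(z_i)(x_i-z_i)\bigr|_{R_i^{-1}}^2
+\gamma\sum_{i=1}^k|x_i-z_i|^2 .
\end{split}
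\end{equation}
\end{algorithm}

As in \cite{MBG,BGM}, the penalty is treated as an extra observation. Put
\[
\tilde y_i=[y_i;z_i],\qquad \Ht_i(x)=[\Ho_i(x);x],\qquad
\tilde R_i=\operatorname{diag}(R_i,\gamma^{-1}I),
\]
omitting the second blocks if $\gamma=0$. From now on, Section
\ref{sec:smoothing} is applied with $\tilde R_i$ in place of $R_i$; in
particular, $W_i^n\sim\mathcal N(0,\tilde R_i)$. Then \eqref{eq:lm} is the
function $J_{\Theta(z)}$ of \eqref{eq:J}, where $\Theta(z)$ consists of
\begin{equation}\label{eq:Theta}
\begin{aligned}
M_i&=[0,\ldots,0,\M_i'(z_{i-1})],&\qquad
b_i&=\M_i(z_{i-1})-\M_i'(z_{i-1})z_{i-1}+\mu_i,\\
H_i&=[0,\ldots,0,\Ht_i'(z_i)],&
d_i&=\tilde y_i-\Ht_i(z_i)+\Ht_i'(z_i)z_i .
\end{aligned}
\end{equation}

\subsection{LM-EnKS with tangent operators}

The following are Algorithm 6.4 and Assumption 6.5 of
\cite{BGM}.\footnote{Algorithms 6.4 and 6.10 of \cite{BGM} write $\tilde x_0^0$
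for the mean of the initial members. This mean must be the vector
$x_{\mathrm b}$ of the objective function, as it is in equation (6.3) and in the
proof of Theorem 6.12 there, and we read it so.}

\begin{algorithm}[LM-EnKS]\label{alg:lmenks}
Set $\tilde x^0=x^0$. For $j=1,2,\ldots$, draw inputs
$\xi^{j,1},\ldots,\xi^{j,N_j}$ and run Algorithm \ref{alg:enks} with the
coefficients $\Theta(\tilde x^{j-1})$. Denote the members by
$X^{j,n}_{0:i|i}$, and let $\tilde x^j$ be the sample mean of the
$X^{j,n}_{0:k|k}$.
\end{algorithm}

\begin{assumption}\label{ass:growth}
The maps $\M_i$, $\M_i'$, $\Ho_i$, and $\Ho_i'$ grow at most polynomially, that
is, they are tame.
\end{assumption}

Let $U^{j,n}_{0:i|i}$ be the reference ensemble with the inputs $\xi^{j,n}$ and
the deterministic coefficients $\Theta(x^{j-1})$. By Lemma \ref{lem:reference},
\begin{equation}\label{eq:mean}
E\bigl(U^{j,1}_{0:k|k}\bigr)=x^j .
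\end{equation}
Thus each reference ensemble after the first is linearized at the mean of the
preceding one, as in \cite{BGM}. We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:growth} hold. For all $j\ge1$, $0\le i\le k$, and
$1\le p<\infty$,
\[
\max_{n\le N_j}\bigl\|X^{j,n}_{0:i|i}-U^{j,n}_{0:i|i}\bigr\|_p\to0
\quad\text{and}\quad\|\tilde x^j-x^j\|_p\to0
\quad\text{as }\min\{N_1,\ldots,N_j\}\to\infty .
\]
\end{theorem}

\begin{proof}
We use induction on $j$, starting from $\tilde x^0=x^0$. Suppose that
$\tilde x^{j-1}\to x^{j-1}$ in all $L^p$. The map $\Theta$ is tame by
\eqref{eq:Theta}, so $\Theta(\tilde x^{j-1})\to\Theta(x^{j-1})$ in all $L^p$ by
Lemma \ref{lem:limit}(i). Theorem \ref{thm:enks} and \eqref{eq:mean} now give
the first claim, and $\tilde x^j\to x^j$ in all $L^p$.
\end{proof}

\subsection{EnKS-4DVAR}

For a continuously differentiable $f$ and $0\le\tau\le1$, let
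\begin{equation}\label{eq:fd}
D_\tau f(z,v)=\int_0^1f'(z+t\tau v)\,v\,dt=
\begin{cases}
\bigl(f(z+\tau v)-f(z)\bigr)/\tau,&\tau>0,\\
f'(z)v,&\tau=0.
\end{cases}
\end{equation}
The integral shows that $D_\tau f(z,v)$ is continuous in $(\tau,z,v)$, and tame
if $f'$ is tame. For $\tau>0$, the following is Algorithm 6.10 of \cite{BGM}.

\begin{algorithm}[EnKS-4DVAR]\label{alg:fd}
Set $\tilde x^{0,\tau}=x^0$. For $j=1,2,\ldots$, put $z=\tilde x^{j-1,\tau}$ and
take the same inputs as in Algorithm \ref{alg:lmenks}. Omitting the indices $j$
and $\tau$, set $X^n_{0:0|0}=X^n_0$ and compute, for $i=1,\ldots,k$,
\begin{align*}
X^n_{i|i-1}&=\M_i(z_{i-1})
+D_\tau\M_i\bigl(z_{i-1},X^n_{i-1|i-1}-z_{i-1}\bigr)+\mu_i+V_i^n,\\
X^n_{0:i|i-1}&=\bigl[X^n_{0:i-1|i-1};X^n_{i|i-1}\bigr],\qquad
h_n=D_\tau\Ht_i\bigl(z_i,X^n_{i|i-1}-\bar X^N_{i|i-1}\bigr),\\
K&=\Bigl(\frac1{N-1}\sum_{n=1}^N
\bigl(X^n_{0:i|i-1}-\bar X^N_{0:i|i-1}\bigr)h_n^\T\Bigr)
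\Bigl(\frac1{N-1}\sum_{n=1}^Nh_nh_n^\T+\tilde R_i\Bigr)^{-1},\\
X^n_{0:i|i}&=X^n_{0:i|i-1}+K\Bigl(\tilde y_i-W_i^n-\Ht_i(z_i)
-D_\tau\Ht_i\bigl(z_i,X^n_{i|i-1}-z_i\bigr)\Bigr).
\end{align*}
Denote the members by $X^{j,n,\tau}_{0:i|i}$, and let $\tilde x^{j,\tau}$ be the
sample mean of the $X^{j,n,\tau}_{0:k|k}$.
\end{algorithm}

\begin{theorem}\label{thm:fd}
Fix $j$ and $N_1,\ldots,N_j$. For all $i$ and $n$,
$X^{j,n,\tau}_{0:i|i}\to X^{j,n}_{0:i|i}$ as $\tau\to0$, for every realization
of the inputs, and hence in probability. Under Assumption \ref{ass:growth}, the
convergence holds in all $L^p$.
\end{theorem}

\begin{proof}
For $\tau=0$, we have $h_n=H_i(X^n_{0:i|i-1}-\bar X^N_{0:i|i-1})$, so
$K=K_i(P^N_{0:i|i-1})$, and the updates are
\eqref{eq:forecast}--\eqref{eq:analysis} with the coefficients
\eqref{eq:Theta}. Thus Algorithm \ref{alg:fd} with $\tau=0$ is Algorithm
\ref{alg:lmenks}. Let $\Xi$ be the finite list of all inputs of the first $j$
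iterations. Each member is computed from $(\tau,\Xi)$ by finitely many
stackings, sums, products, transposes, inverses of the form \eqref{eq:inverse},
and evaluations of $\M_i$, $\Ht_i$, and their quotients \eqref{eq:fd}. It is
therefore a continuous function of $(\tau,\Xi)$, which proves the first claim.
Under Assumption \ref{ass:growth} this function is tame, and Lemma
\ref{lem:limit}(i) applies, since $(\tau,\Xi)\to(0,\Xi)$ in all $L^p$.
\end{proof}

\begin{corollary}
Under Assumption \ref{ass:growth}, for every $j\ge1$,
\[
\lim_{\min\{N_1,\ldots,N_j\}\to\infty}\ \lim_{\tau\to0}\ \tilde x^{j,\tau}=x^j,
\]
where both limits hold in all $L^p$, and hence in probability.
\end{corollary}

\begin{proof}
Averaging over $n$ in Theorem \ref{thm:fd} shows that the inner limit is
$\tilde x^j$. The outer limit is Theorem \ref{thm:main}.
\end{proof}

\section{Conclusion}

The interaction between the members of the EnKS passes entirely through the
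sample covariance of their independent inputs. The large-ensemble limits of the
EnKS and of LM-EnKS therefore follow from the ordinary law of large numbers and
the continuity and polynomial growth of one deterministic map. The same two
properties give the finite difference limit in $L^p$, a strengthening suggested
in the conclusion of \cite{BGM}. As in that paper, the dimension, the number of
time steps, and the number of iterations are fixed, the two limits are taken one
after the other, and no rate of convergence is claimed.

\end{document}
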